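\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{\LARGE \bf
A Short Proof of the Input Threshold Theorem\\
for Spiking Nonlinear Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiking Nonlinear Opinion Dynamics (S-NOD) is a planar model in which an agent expresses its decisions as spikes. Belaustegui, Franci, and Leonard showed that, under conditions on the parameters that include a positive Jacobian determinant at all equilibria, exactly two positive inputs produce a Hopf bifurcation. We give a short proof of this theorem. At equilibrium the input is an explicit function of the opinion. Up to positive factors, the determinant is the derivative of this function, and the trace is a strictly concave function of the squared opinion. The first fact gives uniqueness of the equilibrium. The second gives both the number of bifurcations and their transversality. Besides the determinant condition, the proof needs only that the trace be positive at one equilibrium. As in the original theorem, the bifurcations are not classified as subcritical or supercritical.
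\end{abstract}

\section{Introduction}

A decision-maker should ignore weak evidence and react promptly to strong evidence. In Nonlinear Opinion Dynamics (NOD) \cite{BFL}, a saturated positive feedback loop provides this selectivity. Spiking NOD (S-NOD) \cite{CBFL} adds a slow recovery variable that erases each decision after it is made, so that a sustained input can generate a train of opinion spikes. To use S-NOD as a controller, one needs to know at which inputs the resting state loses stability.

The main result of Belaustegui, Franci, and Leonard \cite{source}, their Spiking Input Threshold theorem, answers this question in a regime with a single equilibrium: as the input grows, stability is lost at one Hopf bifurcation and recovered at a second. Their proof, the only one we know of, treats the equilibrium as an implicit function of the input. It expands the trace and determinant of the Jacobian as polynomials and then goes through three propositions. These establish that the equilibrium exists and is unique, that it moves monotonically toward saturation, and, from the shape of a cubic, that the trace changes sign twice.

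In neuron models it is customary to solve for the input instead, which gives the steady-state current--voltage curve \cite{Izh}; see \cite[Sec.~IV]{Mar} for a recent computation of FitzHugh--Nagumo Hopf points in this way. For firing-rate models the corresponding step is to invert the sigmoid \cite{WC,BK,Beer}. We borrow this standard device.

Here, we combine it with the observation that the trace of the S-NOD Jacobian, divided by the slope of the sigmoid, is strictly concave in the squared opinion. One identity then replaces the first two propositions of \cite{source}. Concavity replaces the third and also shows that the zeros of the trace are simple, a fact needed for transversality and left implicit in \cite{source}. Section~\ref{sec:model} presents the model and computes its equilibria. In Section~\ref{sec:hopf} we prove the theorem, using no result from \cite{source}. In Section~\ref{sec:tune} we read off how the threshold depends on the basal sensitivity, under the same hypotheses.

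\section{S-NOD and Its Equilibria}\label{sec:model}

The model of \cite{CBFL,source} is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot z&=-d\,z+\tanh\big(az(\mu_0+kz^2-s)+b\big),\\
\dot s&=\varepsilon(k_sz^4-s),
\end{aligned}
\end{equation}
with opinion $z\in\R$, recovery variable $s\in\R$, and constant input $b\in\R$. Throughout, the gains $a,d,k,k_s$ and the timescale ratio $\varepsilon$ are positive, and the basal sensitivity $\mu_0$ is nonnegative.

Let $I:=(-d^{-1},d^{-1})$ and $w(z):=1-d^2z^2$, which is positive on $I$. Let $p(x):=a(\mu_0+3kx-k_sx^2)$. The proof rests on two functions, defined for $z\in I$ and $x\in[0,d^{-2})$:
\begin{align}
B(z)&:=\artanh(d\,z)-a(\mu_0z+kz^3-k_sz^5),\label{eq:B}\\
g(x)&:=p(x)-\frac{d+\varepsilon}{1-d^2x}.\label{eq:g}
\end{align}

\begin{lemma}\label{lem:id}
The equilibria of \eqref{eq:sys} are the points $(z,k_sz^4)$ with $z\in I$ and $B(z)=b$. The Jacobian $J_z$ at such a point satisfies
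\begin{equation}\label{eq:id}
\det J_z=\varepsilon\,w(z)B'(z),\qquad \tr J_z=w(z)\,g(z^2).
\end{equation}
\end{lemma}
\begin{proof}
The equation $\dot s=0$ says $s=k_sz^4$. Since $\tanh$ is a bijection from $\R$ to $(-1,1)$, the equation $\dot z=0$ then says $z\in I$ and $b=B(z)$. At this point $\tanh$ has value $d\,z$, hence slope $w=w(z)$, and so
\[
J_z=\begin{pmatrix} w\,p(z^2)-d & -awz\\ 4\varepsilon k_sz^3 & -\varepsilon\end{pmatrix}.
\]
Its trace is $w\,p(z^2)-d-\varepsilon=w\,g(z^2)$. Its determinant is $\varepsilon w\,\big(d/w-p(z^2)+4ak_sz^4\big)=\varepsilon wB'(z)$.
\end{proof}

Thus each $z\in I$ is an equilibrium opinion for exactly one input, and $J_z$ always denotes the Jacobian for that input. When expanded, the expressions \eqref{eq:id} are the polynomials through which the hypotheses of \cite{source} are stated.

\section{Hopf Bifurcations from Increasing $b$}\label{sec:hopf}

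We first fix the meaning of a Hopf bifurcation and recall the hypotheses of \cite{source}. The main result is Thm.~\ref{thm:main}.

\begin{remark}\label{rem:hopf}
Consider a planar vector field, analytic in the state and in $b$, with an analytic branch of equilibria. The branch undergoes a \emph{Hopf bifurcation} at $b_c$ if its eigenvalues near $b_c$ are $\alpha(b)\pm i\omega(b)$ with
\begin{equation}\label{eq:hopf}
\alpha(b_c)=0,\qquad \omega(b_c)>0,\qquad \alpha'(b_c)\neq0.
\end{equation}
This is the sense used in \cite{source}; it places no condition on the first Lyapunov coefficient. By Hopf's theorem \cite{Hopf}, \cite[Thm.~3.4.2]{GH}, conditions \eqref{eq:hopf} imply that there is a family of nonconstant periodic orbits that shrink to the equilibrium, with inputs tending to $b_c$ and periods tending to $2\pi/\omega(b_c)$.
\end{remark}

Write $\tr J_z=q(z^2)$, where $q(x):=(1-d^2x)p(x)-d-\varepsilon$, and let $\xi_-$ be the smaller root of $q'$. The hypotheses of \cite{source} are
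\begin{gather}
\det J_z>0\quad\text{for all } z\in I,\tag{D}\label{eq:D}\\
\mu_0<\frac da,\qquad k>\frac{d^3}{3a},\qquad q(\xi_-)>0.\tag{H}\label{eq:H}
\end{gather}
The last inequality is written there as $\tr J_{\sqrt{\xi_-}}>0$. We use \eqref{eq:H} only through its consequence
\begin{equation}
\tr J_z>0\quad\text{for some } z\in I.\tag{T}\label{eq:T}
\end{equation}

\begin{lemma}\label{lem:xi}
If \eqref{eq:H} holds, then $\xi_-$ is real and lies in $(0,d^{-2})$. Hence \eqref{eq:T} holds with $z=\sqrt{\xi_-}$.
\end{lemma}
\begin{proof}
The quadratic $q'$ has positive leading coefficient, and $q'(0)=a(3k-d^2\mu_0)>0$ by \eqref{eq:H}. At $m=1/(2d^2)$,
\[
q'(m)=d^2\big(mp'(m)-p(m)\big)=-ad^2(\mu_0+k_sm^2)<0 .
\]
So the smaller root of $q'$ lies in $(0,m)$.
\end{proof}

\begin{theorem}[Spiking Input Threshold]\label{thm:main}\ \\
Assume \eqref{eq:D} and \eqref{eq:H} or, more generally, \eqref{eq:D} and \eqref{eq:T}. Then \eqref{eq:sys} has a unique equilibrium for every $b\in\R$, and there are inputs $0<b^*<b^\dagger$ such that it undergoes a Hopf bifurcation at $b=\pm b^*$, at $b=\pm b^\dagger$, and nowhere else. It is a hyperbolic source for $b^*<|b|<b^\dagger$, and a hyperbolic sink for $|b|<b^*$ and for $|b|>b^\dagger$. Moreover,
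\begin{equation}\label{eq:thr}
b^*=B\big(\sqrt{x^*}\big),\qquad b^\dagger=B\big(\sqrt{x^\dagger}\big),
\end{equation}
where $x^*<x^\dagger$ are the two zeros of $g$ in $(0,d^{-2})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:xi} we may assume \eqref{eq:D} and \eqref{eq:T}.

The function $B$ is odd and analytic, tends to $\pm\infty$ at $\pm d^{-1}$, and has $B'>0$ by \eqref{eq:id} and \eqref{eq:D}. So it maps $I$ bijectively onto $\R$, with an odd, increasing, analytic inverse. By Lemma~\ref{lem:id} the equilibrium is unique, with opinion $z=B^{-1}(b)$.

The function $g$ is strictly concave, being a strictly concave parabola minus a convex function. It is positive at some $x_0$ by \eqref{eq:T}, and it tends to $-\infty$ at $d^{-2}$. It is negative at $0$, because $J_0$ is diagonal with one entry $-\varepsilon$ and positive determinant. Hence $g$ has exactly two zeros, $0<x^*<x_0<x^\dagger$, and is positive between them and negative outside. The graph of $g$ lies below its tangents, so at either zero $x$,
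\[
0<g(x_0)\le g'(x)(x_0-x).
\]
Therefore $g'(x^*)>0>g'(x^\dagger)$.

Define $b^*,b^\dagger$ by \eqref{eq:thr}, and let $\alpha(b):=\frac12\tr J_z=\frac12w(z)g(z^2)$ with $z=B^{-1}(b)$. Then $\alpha$ vanishes at $\pm b^*$ and $\pm b^\dagger$, is positive for $b^*<|b|<b^\dagger$, and is negative elsewhere. Since $\det J_z>0$, this gives the stated sources and sinks and excludes a Hopf bifurcation at any other input. Near each of the four zeros, the eigenvalues are $\alpha\pm i\sqrt{\det J_z-\alpha^2}$ with nonzero imaginary part, and at the zero itself
\[
\alpha'(b)=\frac{z\,w(z)\,g'(z^2)}{B'(z)}\neq0 .
\]
This verifies \eqref{eq:hopf}.
\end{proof}

\begin{remark}\label{rem:sharp}
Under \eqref{eq:D}, condition \eqref{eq:T} is also necessary for a Hopf bifurcation in the sense of \eqref{eq:hopf}. If it fails, then $\alpha\le0$ everywhere, so $\alpha'$ vanishes wherever $\alpha$ does.
\end{remark}

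\section{Tuning the Input Threshold}\label{sec:tune}

Formula \eqref{eq:thr} also recovers the conclusion of \cite[Sec.~V]{source} that raising the basal sensitivity lowers the Hopf threshold.

\begin{proposition}
Fix all parameters except $\mu_0$, and write $z^*=\sqrt{x^*}$. On any open interval of values of $\mu_0$ where \eqref{eq:D} and \eqref{eq:T} hold,
\[
\frac{\partial b^*}{\partial\mu_0}=-az^*-\frac{a\,B'(z^*)}{2z^*g'(x^*)}<0 .
\]
\end{proposition}
\begin{proof}
Since $\partial g/\partial\mu_0=a$ and $g'(x^*)>0$, the implicit function theorem gives $\partial z^*/\partial\mu_0=-a/(2z^*g'(x^*))$. Now differentiate $b^*=B(z^*)$, using $\partial B/\partial\mu_0=-az$. Both resulting terms are negative.
\end{proof}

As an example, take $a=d=1$, $k=3$, $k_s=22$, $\mu_0=0.8$, and $\varepsilon=0.05$, as in \cite{source}. From $(1-z^2)^{-1}\ge1+z^2$ we get $B'(z)\ge0.2-8z^2+110z^4>0$ on $I$, which is \eqref{eq:D}. Also $g(0.1)=1.48-7/6>0$, which is \eqref{eq:T}. Numerically, $x^*\approx0.035$ and $x^\dagger\approx0.303$, so $b^*\approx0.025$ and $b^\dagger\approx0.79$.

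\section{Discussion}

The threshold theorem of \cite{source} comes down to the monotonicity of $B$ and the concavity of $g$. Concavity holds for all admissible parameters, so the only things to check in a design are that $B'$ is positive and that $g$ is positive at one point. No further smallness of $\varepsilon$ is required. The argument does not decide whether the two bifurcations are subcritical or supercritical, a question that \cite{source} also leaves open. Lemma~\ref{lem:id} does not depend on \eqref{eq:D}, so it may also be useful in the regime with several equilibria, where folds can occur only at critical points of $B$.

\begin{thebibliography}{99}

\bibitem{BFL}
A.~Bizyaeva, A.~Franci, and N.~E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp.~1415--1430, 2023.

\bibitem{CBFL}
C.~Cathcart, I.~X. Belaustegui, A.~Franci, and N.~E. Leonard, ``Spiking nonlinear opinion dynamics (S-NOD) for agile decision-making,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~3267--3272, 2024.

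\bibitem{source}
I.~X. Belaustegui, A.~Franci, and N.~E. Leonard, ``Tunable thresholds and frequency encoding in a spiking NOD controller,'' arXiv:2504.01878, 2025.

\bibitem{Izh}
E.~M. Izhikevich, \emph{Dynamical Systems in Neuroscience}. MIT Press, 2007.

\bibitem{Mar}
D.~Maroulakos, A.~Wal, I.~Tralle, S.~K. Mishra, and L.~Chotorlishvili, ``Hopf bifurcation and stochastic spiking in an antiferromagnetic FitzHugh--Nagumo normal form,'' arXiv:2606.23423, 2026.

\bibitem{WC}
H.~R. Wilson and J.~D. Cowan, ``Excitatory and inhibitory interactions in localized populations of model neurons,'' \emph{Biophys. J.}, vol.~12, no.~1, pp.~1--24, 1972.

\bibitem{BK}
R.~M. Borisyuk and A.~B. Kirillov, ``Bifurcation analysis of a neural network model,'' \emph{Biol. Cybern.}, vol.~66, no.~4, pp.~319--325, 1992.

\bibitem{Beer}
R.~D. Beer, ``On the dynamics of small continuous-time recurrent neural networks,'' \emph{Adapt. Behav.}, vol.~3, pp.~469--509, 1995.

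\bibitem{Hopf}
E.~Hopf, ``Abzweigung einer periodischen L\"osung von einer station\"aren L\"osung eines Differentialsystems,'' \emph{Ber. Math.-Phys. Kl. S\"achs. Akad. Wiss. Leipzig}, vol.~94, pp.~1--22, 1942.

\bibitem{GH}
J.~Guckenheimer and P.~Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.

\end{thebibliography}

\end{document}
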